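# Prediction with expert advice under coded feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the losses of $m$ experts reach a learner through a noisy channel, the known regret bounds multiply the noiseless rate $\sqrt{n\log m}$ by a factor that grows with the noise. We show that a causal encoder in front of the channel removes this factor, and we determine the cost that remains. With one use per round of a memoryless channel of capacity $C$, the minimax regret has order
$$\min\Big\{n,\ \sqrt{n\log m}+\frac{\log^2 m}{C}\Big\}.$$
The constants are absolute for every channel once $m$ is large enough, and for all $m$ on the standard channel families. Every channel of positive capacity even attains the noiseless leading term $\sqrt{(n/2)\log m}$. If each expert has its own encoder and its own Gaussian link of variance $\sigma^2$, the additive cost has order $\sigma^2\log m$. The upper bounds rest on a method for sampling exactly from a slowly changing distribution across a noisy channel, with no return link and with no delay in most rounds.

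## 1 Introduction

In prediction with expert advice [CBL06], a learner chooses a distribution $p_t$ over $m\ge2$ experts in each of $n$ rounds and pays $\langle p_t,\ell_t\rangle$. The losses $\ell_t\in[0,1]^m$ form an arbitrary sequence fixed in advance. Writing $L_{tj}=\sum_{s\le t}\ell_{sj}$, the regret is
$$\sum_{t=1}^n\langle \mathsf E[p_t],\ell_t\rangle-\min_{j\in[m]}L_{nj}.\tag{1}$$
With exact feedback, exponential weights achieves regret $\sqrt{(n/2)\log m}$. This is asymptotically optimal as $n\to\infty$ and then $m\to\infty$.

Bhatt and Kostina [BK25] study (1) when the learner sees only the output of a channel. Their general model lets this output depend on all losses so far, and their theorems treat the case where each round's losses enter the channel directly. For Gaussian noise they obtain $\Theta(\sqrt{(1+\sigma^2)n\log m})$. For a channel with strong data-processing constant $\eta$ they prove a lower bound of order $\sqrt{n\log m/\eta}$ for large $n$.

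This leaves open how much of the penalty comes from the channel and how much from sending the losses unprocessed. We therefore optimize over encoders as well as learners, as is customary in control under communication constraints. Let $W$ be a known memoryless channel with arbitrary alphabets. We consider two architectures.

- **Single link.** After $p_t$ is chosen, an encoder that knows $\ell_1,\dots,\ell_t$ sends one symbol through $W$. The minimax value of (1) is denoted $\mathrm{Reg}_1(W)$.
- **Separate links.** Each expert $j$ has an encoder that knows only $\ell_{1j},\dots,\ell_{tj}$ and sends one symbol through its own independent copy of $W$. These are the physical links of [BK25]. The minimax value is denoted $\mathrm{Reg}_{\rm sep}(W)$.

In both cases $p_t$ depends on the channel outputs of earlier rounds, and the encoders never see those outputs. All parties know $n$ and may share randomness.

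Ordinary block coding does not solve this problem. A learner whose feedback is $T$ rounds old has regret of order $\sqrt{nT\log m}$ [WO02], so decoding delay brings the multiplicative penalty back. Moreover, a fixed blocklength leaves a fixed error probability, and playing a poor expert that often gives linear regret.

## 2 Main results

Logarithms are natural, and constants are absolute unless stated otherwise. In the following list, additive channels have input alphabet $[0,1]$, so the encoder has the same amplitude as the raw losses. Every expression is capped at $n$.

- **Gaussian noise** of variance $\sigma^2\ge1$:
$$\mathrm{Reg}_{\rm sep}=\Theta\big(\sqrt{n\log m}+\sigma^2\log m\big),\qquad \mathrm{Reg}_1=\Theta\big(\sqrt{n\log m}+\sigma^2\log^2m\big).\tag{2}$$
The uncoded rate is $\sigma\sqrt{n\log m}$. Over long horizons, one coded link is therefore better than $m$ uncoded links.

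- **Uniform noise** on $[-\sigma,\sigma]$, $\sigma\ge1$:
$$\mathrm{Reg}_{\rm sep}=O\big(\sqrt{n\log m}+\sigma\log m\big),\qquad \mathrm{Reg}_1=\Theta\big(\sqrt{n\log m}+\sigma\log^2m\big).\tag{3}$$
The uncoded rate is $\sqrt{\sigma n\log m}$.

- **Any binary-input or noiseless channel** of capacity $C$:
$$\mathrm{Reg}_1=\Theta\big(\sqrt{n\log m}+\log^2m/C\big).\tag{4}$$

These hold for all $n\ge1$ and $m\ge2$. The single-link rates are instances of the following statement, which we deduce from Theorems 1 and 3.

**Main theorem.** *For every memoryless channel $W$ with capacity $0<C<\infty$, there is $m_0(W)$ such that, for all $m\ge m_0(W)$ and $n\ge1$,*
$$\mathrm{Reg}_1(W)=\Theta\Big(\min\Big\{n,\ \sqrt{n\log m}+\frac{\log^2m}{C}\Big\}\Big).\tag{5}$$
*With constants depending on $W$, this holds for all $m\ge2$.*

This is a data-rate theorem for online learning. For the channels in (4), and $n\gg\log m$, sublinear regret is possible exactly when $nC\gg\log^2m$. The noiseless order is attainable exactly when $C\gtrsim\log^{3/2}m/\sqrt n$.

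The upper bounds also preserve the leading constant. For every channel of positive capacity and every $m$, in both architectures,
$$\limsup_{n\to\infty}\frac{\mathrm{Reg}}{\sqrt{(n/2)\log m}}\le1.$$

## 3 Related work

Prediction of individual sequences from noisy observations was studied in [WM01], and adversarial online learning with binary noise in [RM19]. The closest works are [BK24, BK25], which analyze prescribed feedback channels. Shamir [Sha14] proved a lower bound of order $\min\{n,\sqrt{nm/b}\}$ when only $b$ bits are retained from each loss vector. Our encoder remembers past losses, which removes the polynomial dependence on $m$.

For stochastic bandits, [HYF22] treats quantized rewards and [MST23] finds a multiplicative penalty for Gaussian links. An additive penalty appears in [HKYF24], for stochastic bandits with erased actions. That algorithm repeats instructions and discards samples, which relies on a fixed reward distribution. Work on distributed experts [KLR12, JPT+24, WZ26] counts noiseless messages between servers.

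Algorithms that rarely switch experts [KV05, AT18] achieve regret of order $\sqrt{n\log m}+n\log m/S$ with about $S$ switches. Charging $\log m$ nats per switch suggests the second term of (5). That calculation assumes instant, error-free delivery, and it gives no converse for general codes.

We use several existing ideas. The dithered, perturbed leader comes from Kalai and Vempala [KV05]. Tree codes are due to Schulman [Sch96], and the role of anytime reliability in tracking a process was developed by Sahai and Mitter [SM06]. Bhaskara et al. [BGI+23] showed that choosing between two samples from a multiplicatively stable distribution can compensate for its being out of date. Their choice is made by a comparison oracle. Ours is steered across the noisy channel and also cancels decoding errors exactly. The converse combines Fano's inequality with a standard Shearer-type inequality for mutual information.

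## 4 Upper bounds

Assume $C>0$. Let $T(M)$ be the least blocklength of a code for $W$ with $M$ messages and maximal error probability at most $1/4$.

**Theorem 1.** *For every $W$, $n$, $m$ and $\varepsilon\in(0,1]$,*
$$\mathrm{Reg}_1(W)\le(1+\varepsilon)\sqrt{(n/2)\log m}+O\big(T(\lceil m/\varepsilon\rceil)\log m\big).$$
*The scheme uses no shared randomness.*

**Theorem 2.** *For every $W$, $n$, $m$ and $\varepsilon\in(0,1]$,*
$$\mathrm{Reg}_{\rm sep}(W)\le(1+\varepsilon)\sqrt{(n/2)\log m}+O\big(\varepsilon^{-1}T(2)\log m\big).$$

The regret (1) depends on the learner only through $\mathsf E[p_t]$. Although reliable communication takes time, an encoder can move the *mean* of a bounded variable at the decoder immediately.

**Lemma 1 (tracker).** *There are an encoder and a decoder with the following property. Let $u_0=0,u_1,u_2,\dots$ satisfy*
$$|u_s|\le\tfrac18,\qquad |u_s-u_{s-1}|\le\frac1{512\,T(2)},$$
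*and let $u_s$ be revealed to the encoder just before the $s$th channel use. Just after that use, the decoder outputs $a_s\in[-1,1]$ with $\mathsf E[a_s]=u_s$.*

We use the tracker to repair an approximate, delayed sampler. Put $\delta=1/128$. Take integers $T\ge T(2)$, $w=512T$ and $d\ge w$, and a number $0<\alpha\le\delta/d$. Let $q_0,q_1,\dots$ be strictly positive distributions on a countable set. Suppose that $q_t$ is determined by the losses the encoder has seen up to round $t$, and that
$$e^{-\alpha}\le q_t(j)/q_{t-1}(j)\le e^{\alpha}\quad\text{for all }t,j.\tag{6}$$

**Definition 1.** A *rough sampler* is a protocol with stages $b=0,1,\dots$, where stage $b$ depends only on the losses up to round $bd$. In this stage the encoder picks $I_b$, the channel is used at most $T$ times, and the decoder outputs $\hat I_b$. For all $b$ and $j$ we require
$$\mathbb P(I_b=\hat I_b=j)\ge(1-\delta)q_{bd}(j),\qquad \mathbb P(\hat I_b=j)\le(1+\delta)q_{bd}(j).\tag{7}$$

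**Lemma 2 (exact sampling).** *If a rough sampler exists, then with one channel use per round the decoder can output, after each round $t\ge w$, a variable $J_t$ whose law is exactly $q_{t'}$. Here $t'\in[t-3,t]$ depends only on $(t,w,d)$, and $t'=t$ for all but at most $wn/d$ of the rounds $w\le t\le n$.*

The lemmas are proved in Appendices A and B. Condition (7) is demanding because it is relative: decoding errors must rarely land on values of small probability. Appendices C and D construct rough samplers for the two architectures and prove Theorems 1 and 2.

### 4.1 Application to canonical channel models

Write $\mathrm{BC}(x,x')=\int\sqrt{dW_x\,dW_{x'}}$. Let $R_0=\sup\big(-\log\mathsf E[\mathrm{BC}(X,X')]\big)$ be the cutoff rate, where the supremum is over i.i.d. inputs $X,X'$. Random coding with the Bhattacharyya bound, followed by expurgation [Gal68], gives $T(M)=O(1+\log M/R_0)$. A uniform input on $\{x,x'\}$ gives $R_0\ge(1-\mathrm{BC}(x,x'))/2$.

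Regret never exceeds $n$, and $\min\{n,\log m\}\le\sqrt{n\log m}$. Taking $\varepsilon=1$ in Theorems 1 and 2 therefore yields
$$\mathrm{Reg}_1=O\Big(\sqrt{n\log m}+\frac{\log^2m}{R_0}\Big),\qquad \mathrm{Reg}_{\rm sep}=O\Big(\sqrt{n\log m}+\frac{\log m}{R_0}\Big).\tag{8}$$

**Gaussian noise.** Here $\mathrm{BC}(0,1)=e^{-1/(8\sigma^2)}$, so $R_0\ge1/(32\sigma^2)$ for $\sigma\ge1$.

**Uniform noise.** Here $\mathrm{BC}(0,1)=1-1/(2\sigma)$, so $R_0\ge1/(4\sigma)$ for $\sigma\ge1$.

**Binary-input and noiseless channels.** For two inputs $x_\pm$, write $W_{x_\pm}=(1\pm\varphi)\bar P$, where $\bar P$ is their average, and put $\beta=\int\varphi^2d\bar P$. Since $\mathrm{BC}=\int\sqrt{1-\varphi^2}\,d\bar P$,
$$1-\beta\le\mathrm{BC}(x_+,x_-)\le1-\beta/2.\tag{9}$$
If these are the only inputs, then $C\le\max_\pm D(W_{x_\pm}\|\bar P)\le\beta\le4R_0$. For a noiseless channel, $R_0=C$.

**General channels.** The channel coding theorem gives $T(m)\le2\log m/C$ for all $m\ge m_0(W)$. With Theorem 1, this proves the upper bound in (5).

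The constant $\eta$ of [BK25], taken on the inputs $\{0,1\}$, satisfies $\eta\le2(1-\mathrm{BC}(0,1))$ [PW17, Theorem 21]. Hence $\eta\le4R_0$. On the same links where uncoded feedback costs order $\sqrt{n\log m/\eta}$ or more, (8) gives $O(\sqrt{n\log m}+\log m/\eta)$.

## 5 Lower bounds

Let $D_W=\sup_{x,x'}D(W_x\|W_{x'})$.

**Theorem 3.** *For every $W$, $n$ and $m$,*
$$\mathrm{Reg}_1(W)=\Omega\Big(\min\Big\{n,\sqrt{n\log m}+\frac{\log^2m}{C}\Big\}\Big),$$
$$\mathrm{Reg}_{\rm sep}(W)=\Omega\Big(\min\Big\{n,\sqrt{n\log m}+\frac{\log m}{D_W}\Big\}\Big).$$

Hiding one good expert only gives $\log m/C$. To obtain the second logarithm, we keep a sparse random set of good experts and halve it repeatedly. Each halving destroys at least half of the learner's information about the set, whatever the code. Consequently the encoder gains little by transmitting in advance. The proof is in Appendix E.

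The first bound completes (4) and (5). For Gaussian noise, $C\le D_W=1/(2\sigma^2)$, which completes (2). For uniform noise, $C\le\log(1+1/(2\sigma))\le1/(2\sigma)$, which completes (3).

## 6 Discussion

With causal coding, the cost of a noisy link is additive. On a single link it amounts to about $\log m$ times the number of rounds needed to name an expert.

As in [BK25], the guarantees concern expected regret against loss sequences fixed in advance. We make no claim about adversaries that observe the channel outputs. The constants are large, and we have not addressed computation.

Two gaps remain. For separate links with $D_W=\infty$, which include uniform noise and erasures, Theorems 2 and 3 do not match in their dependence on the noise level. For a single link with $C\gg R_0$ and $m<m_0(W)$, the constants in (5) depend on the channel.

## A Proof of Lemma 1

The two codewords defining $T(2)$ have output laws at total variation distance at least $1/2$. Their Bhattacharyya coefficient, which is a product over coordinates, is therefore at most $\sqrt3/2<7/8$. By (9), some coordinate gives inputs $x_\pm$ with $\beta\ge1/(8T(2))$. Put $\theta=\beta/8\le1/8$.

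The encoder applies a *control* $\xi\in[-1,1]$ by sending $x_\pm$ with probabilities $(1\pm\xi)/2$. The output $Y$ then has law $(1+\xi\varphi)\bar P$, so $\mathsf E[\varphi(Y)]=\xi\beta$ and $\mathsf E[\varphi(Y)^2]\le2\beta$. Since $|e^{iy}-1-iy|\le y^2/2$,
$$\big|\mathsf E[e^{i\varphi(Y)/8}]-1-i\theta\xi\big|\le\theta/8.$$

The decoder keeps a complex number in the closed unit disc:
$$z_0=1,\qquad z_s=\theta+(1-\theta)z_{s-1}e^{i\varphi(Y_s)/8},\qquad a_s=\operatorname{Im}z_s.$$
The control $\xi_s$ will be a function of $u_1,\dots,u_s$ only. Thus $Y_s$ is independent of $z_{s-1}$, and the encoder can compute $\omega_s=\mathsf E[z_s]$. This mean is affine in $\xi_s$ and satisfies
$$\omega_s=\theta+(1-\theta)\big(\omega_{s-1}(1+i\theta\xi_s)+e_s\big),\qquad|e_s|\le\theta/8.$$

We maintain $\operatorname{Re}\omega_s\ge1/2$ and $\operatorname{Im}\omega_s=u_s$, which hold at $s=0$. Suppose they hold at $s-1$. For every control,
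$$\operatorname{Re}\omega_s\ge\theta+(1-\theta)(1/2-\theta/4)\ge1/2.$$
For $\xi_s=1$,
$$\operatorname{Im}\omega_s-u_{s-1}\ge-\theta/8+(1-\theta)(\theta/2-\theta/8)\ge\theta/8.$$
For $\xi_s=-1$, the same difference is at most $-\theta/8$. Since $|u_s-u_{s-1}|\le1/(512T(2))\le\theta/8$, an intermediate control gives $\operatorname{Im}\omega_s=u_s$. ∎

## B Proof of Lemma 2

**Schedule.** Run two independent copies of the rough sampler, and start a fresh tracker for each stage $b$. Call the rounds $bd+1,\dots,bd+w$ *window $b$*. Its rounds go cyclically to:

1. tracker $b-1$ (idle if $b=0$);
2. stage $b$ of the first sampler;
3. stage $b$ of the second sampler;
4. tracker $b$.

All rounds between windows $b$ and $b+1$ go to tracker $b$. Each sampler receives $w/4\ge T$ uses per stage. Counting from time $bd$, the rounds given to tracker $b$ are at most $4$ apart.

**The correction.** Fix $b$, and let $(I,\hat I)$ and $(I',\hat I')$ be the two independent stage-$b$ pairs. Put
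$$\pi(j)=\mathbb P(\hat I=j),\qquad (Qf)(j)=\mathsf E[f(I)\mid\hat I=j].$$
The encoder can compute both. By (7), $\pi/q_{bd}\in[1-\delta,1+\delta]$ and $\mathbb P(I=j\mid\hat I=j)\ge1-2\delta$. Hence $\|Q-\mathrm{Id}\|\le4\delta$ on bounded functions with the supremum norm. It follows that $Q$ is invertible and $\|Q^{-1}\|\le2$.

For $bd\le t\le(b+2)d$, define
$$r_t=Q^{-1}(q_t/\pi-1).$$
By (6) and $\alpha d\le\delta$, we have $\|q_t/\pi-1\|_\infty\le4\delta$, and consecutive functions $q_t/\pi$ differ by at most $2\alpha$. Therefore
$$\|r_t\|_\infty\le8\delta,\qquad\|r_t-r_{t-1}\|_\infty\le4\alpha.$$
Also $\mathsf E[r_t(I)]=\sum_j\pi(j)(Qr_t)(j)=0$.

When tracker $b$ is given round $t$, its target is
$$\min\{1,(t-bd)/w\}\,\big(r_t(I)-r_t(I')\big).$$
This is zero at time $bd$ and is bounded by $16\delta=1/8$. Between uses it changes by at most $32\alpha+1/(2w)\le1/w$. So Lemma 1 applies conditionally on both sampler pairs.

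**The output.** Let $bd+w\le t<(b+1)d+w$. Let $t'$ be the last round up to $t$ given to tracker $b$, and let $a$ be the tracker's output in that round. Then $t'\ge bd+w$ and $t'\ge t-3$. Moreover $t'=t$ unless $t$ lies in window $b+1$. The windows with index at least $1$ contain at most $wn/d$ rounds up to $n$.

The decoder outputs $J_t=\hat I$ with probability $(1+a)/2$, and $J_t=\hat I'$ otherwise. Given both pairs, $a$ has mean $r_{t'}(I)-r_{t'}(I')$. By symmetry and independence of the pairs,
$$\mathbb P(J_t=j)=\mathsf E\Big[\mathbb 1\{\hat I=j\}\big(1+r_{t'}(I)-r_{t'}(I')\big)\Big]=\pi(j)\big(1+(Qr_{t'})(j)\big)=q_{t'}(j).\qquad∎$$

**Cost of the schedule.** We will use the following consequence twice. Suppose distributions $v_t$ on $[m]$ move by at most $\lambda$ in total variation per round, and $\mathsf E[p_{t+1}]=v_{t'}$ for $t\ge w$. Then the learner's regret exceeds that of playing $v_{t-1}$ in each round $t$ by at most
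$$w+3\lambda wn/d.\tag{10}$$

## C Proof of Theorem 1

We use the standard bound for exponential weights with rate $\lambda$ and prior $\mu$. Its regret to expert $j$ is at most $\lambda^{-1}\log(1/\mu_j)+\lambda n/8$ [CBL06, proof of Theorem 2.2]. Each of its probabilities changes by a factor in $[e^{-\lambda},e^\lambda]$ per round, so the distribution moves by at most $\lambda$ in total variation.

### C.1 The target distributions

Let $M=\lceil m/\varepsilon\rceil$ and $T=c_1T(M)$, where the absolute constant $c_1$ is fixed in Section C.4. Set
$$w=512T,\qquad\alpha=\min\big\{\sqrt{8\log m/n},\ \delta/w\big\},\qquad d=\lfloor\delta/\alpha\rfloor.$$
Let $P_t^\lambda(j)\propto e^{-\lambda L_{tj}}$, and define
$$q_t=(1-\varepsilon)P_t^\alpha+\varepsilon\int_0^12v\,P_t^{v\alpha}\,dv.$$
The mixture over learning rates gives $q_t$ polynomial tails, which leave room for decoding errors.

This sequence satisfies (6). Playing $q_{t-1}$ in round $t$ has regret at most
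$$\frac{(1+\varepsilon)\log m}{\alpha}+\frac{\alpha n}8\le(1+\varepsilon)\sqrt{(n/2)\log m}+\frac{2w\log m}{\delta}.$$
Since $d\ge\delta/(2\alpha)$ and $\alpha^2n\le8\log m$, the cost (10) with $\lambda=\alpha$ is $O(w\log m)$. The learner plays $J_t$ in round $t+1$. By Lemma 2, it remains only to construct a rough sampler.

Let $A=M^{c_0}$, where $c_0$ is a large absolute constant. All estimates involving $A$ below hold once $c_0$ is large enough. Fix a stage $b$ and write
$$q_j=q_{bd}(j),\qquad\rho_j=\alpha\big(L_{bd,j}-\min_iL_{bd,i}\big),\qquad k_j=\min\{k\ge1:\rho_j\le2A^k\}.$$
We have $e^{-v\rho_j}/m\le P^{v\alpha}_{bd}(j)\le e^{-v\rho_j}$. For $\rho\ge0$,
$$\frac1{3(1+\rho)^2}\le\int_0^12ve^{-v\rho}dv\le\frac6{(1+\rho)^2},\qquad e^{-\rho}\le\frac6{(1+\rho)^2}.$$
For the first inequality, restrict the integral to $v\le1/(1+\rho)$. For the second, bound it by $\min\{1,2/\rho^2\}$. Since $A^{k_j-1}\le1+\rho_j\le3A^{k_j}$, we obtain
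$$A^{-2k_j-1}\le q_j\le A^{3-2k_j}.\tag{11}$$

### C.2 A code with few undetected errors

**Lemma 3.** *For every integer $\nu\ge1$, there is a code with $M$ messages and length at most $6\nu T(M)$ whose decoder may declare an erasure. For every message, it fails to output that message with probability at most $6e^{-\nu/8}$, and it outputs a wrong message with probability at most $6M^{-\nu/17}$.*

*Proof.* If $M<8$, repeat the code defining $T(M)$ a total of $\nu$ times. Output the strict majority, and erase if there is none. By Hoeffding's inequality, failure has probability at most $e^{-\nu/8}\le M^{-\nu/17}$.

If $M\ge8$, let $s=\lfloor M^{1/3}\rfloor\ge M^{1/6}$. The off-diagonal entries of the code's confusion matrix sum to at most $M/4$. Averaging over subsets of $s$ messages, some subset has internal off-diagonal sum at most $(M/4)(s/M)^2\le M^{-1/3}/4$. Keep this subset, and treat all other decoder outputs as erasures.

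Write the message as six base-$s$ digits, send each digit $\nu$ times, and decode each by strict majority. A digit fails with probability at most $e^{-\nu/8}$. It is decoded wrongly with probability at most $2^\nu(M^{-1/3}/4)^{\nu/2}=M^{-\nu/6}$. A union bound finishes the proof. ∎

Fix an absolute constant $\nu$ that makes these two probabilities at most $\delta/8$ and $A^{-12}$, respectively. We call the resulting code the *index code*.

### C.3 Coarse information about the gaps

Each stage spends $T(2)$ channel uses on one auxiliary bit, with error probability at most $1/4$. *Level* $k\ge1$ owns the auxiliary bits of the stages $b$ with $b+1\equiv2^{k-1}\pmod{2^k}$.

Level $k$ divides the stages into epochs of length $\lfloor A^k/4\rfloor$. During an epoch it sends the $m$ membership bits of the set $\{j:\rho_j\le A^k\}$, evaluated at the start of that epoch. It has room to repeat each bit at least $A^{k/2}$ times. Majority decoding recovers the set except with probability at most
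$$m\exp(-A^{k/2}/8)\le A^{-10k}.$$

At stage $b$, let $S_k$ be the set from the last level-$k$ epoch completed before this stage, and let $\hat S_k$ be its decoded version. If there is no such epoch, put $S_k=\hat S_k=[m]$, which is the correct set for time $0$. In either case $S_k$ is at most $A^k/2$ stages old. Each $\rho_j$ changes by at most $\alpha d\le1$ per stage, so the current gaps satisfy
$$\{j:\rho_j\le A^k/2\}\subseteq S_k\subseteq\{j:\rho_j\le2A^k\}.\tag{12}$$

The decoder forms nested nonempty sets $G_1\subseteq G_2\subseteq\cdots$. It starts from $G_k=[m]$ for all large $k$, where $\hat S_k=[m]$. Working downwards, it takes $G_k=G_{k+1}\cap\hat S_k$ if this is nonempty, and $G_k=G_{k+1}$ otherwise. Every $S_l$ contains the current leader. Hence $G_k=\bigcap_{l\ge k}S_l$ whenever all levels $l\ge k$ are decoded correctly.

Put
$$\kappa_j=\min\{k:j\in G_k\},\qquad g_j=\min\{1,A^{10-2\kappa_j}\},\qquad\bar g_j=\mathsf E[g_j].$$
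With probability at least $1-2A^{-10}$ all levels are correct, and then $\kappa_j\le k_j+1$ by (12). The event $\kappa_j<k_j$ requires $k_j\ge2$ and an error at some level $l\ge k_j-1$. For $k_j\ge2$ we have $10(k_j-1)\ge2k_j+6$, so (11) gives
$$\mathbb P(\kappa_j<k_j)\le2A^{-5}q_j.\tag{13}$$
Combining these two facts with (11),
$$(1-2A^{-10})\min\{1,A^5q_j\}\le\bar g_j\le2A^{11}q_j.\tag{14}$$
In particular,
$$1\le Z:=\sum_j\frac{q_j}{\bar g_j}\le\frac{1+mA^{-5}}{1-2A^{-10}}\le1+A^{-4}.$$

### C.4 The rough sampler

The encoder does not know $g_j$, but it can compute $\bar g_j$. Using fresh randomness, it draws $I_b=j$ with probability $q_j/(Z\bar g_j)$ and sends $I_b$ with the index code. The decoder acts as follows.

- If it decodes an index $i$, it *accepts* with probability $g_i$ and outputs $\hat I_b=i$. Otherwise it *rejects* and outputs $\hat I_b=\min G_1$.
- If it sees an erasure, it outputs $\hat I_b=\hat I_{b-1}$. Here $\hat I_{-1}$ is a private sample from $q_0$.

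A stage uses the channel at most $(6\nu+1)T(M)$ times, so we take $c_1=6\nu+1$.

The variables $g_j$ depend only on earlier auxiliary transmissions. They are therefore independent of $I_b$ and of the noise in the current index code. This gives the first half of (7):
$$\mathbb P(I_b=\hat I_b=j)\ge\frac{q_j}{Z\bar g_j}\,(1-\delta/8)\,\bar g_j\ge(1-\delta)q_j.$$

We prove the second half by induction on $b$. There are four ways to output $j$.

1. *Correct decoding and acceptance* has probability at most $q_j/Z\le q_j$.
2. *Wrong decoding and acceptance* has probability at most $A^{-12}\bar g_j\le2q_j/A$, by (14).
3. *Rejection* can produce $j$ only if $\kappa_j=1$. If $k_j\ge2$, then (13) bounds this probability by $2q_j/A$. If $k_j=1$, then $q_j\ge A^{-3}$, while the total probability of rejection is at most $A^{-12}+1-1/Z\le2A^{-4}\le2q_j/A$.
4. *Erasure* has conditional probability at most $\delta/8$ given the past. By induction and (6), it produces $j$ with probability at most $(\delta/8)(1+\delta)e^\delta q_j\le\delta q_j/4$.

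The total is at most $(1+4/A+\delta/4)q_j\le(1+\delta)q_j$. This proves (7), and with it Theorem 1. ∎

## D Proof of Theorem 2

We use the following result of Schulman [Sch96]. There is a finite alphabet $\Sigma$ such that the edges of a binary tree of any depth can be labeled from $\Sigma$ with this property: if two paths of length $b$ from the root first differ at step $b-l+1$, then their last $l$ labels differ in at least $l/2$ places.

Let $T=c_2T(2)$ for a large absolute constant $c_2$. Set $w=512T$, $d=\lceil12w/\varepsilon\rceil$ and $\alpha=\delta/d$. All links follow the same schedule, with independent randomness. We describe one link and drop its index.

**The target.** The encoder and learner share a uniform variable $U\in[0,1)$, on which we condition. Let $N$ be independent of $U$ with density $(\alpha/2)e^{-\alpha|x|}$. Let $q_t$ be the law on $\mathbb Z$ of
$$\big\lfloor(L_t+N)/d+U\big\rfloor.$$
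The form of the density gives (6). It also gives $q_t(v\pm k)\le e^{\delta k}q_t(v)$ for all $v\in\mathbb Z$ and $k\ge0$.

**The rough sampler.** Each copy of the sampler draws its own shared $N$ once, and sets $I_b=\lfloor(L_{bd}+N)/d+U\rfloor$. The decoder knows $I_0$, and $I_b-I_{b-1}\in\{0,1\}$. These increments define a path in the labeled tree.

At stage $b\ge1$ the encoder sends the next label. Put $\zeta=\delta/16$. For $c_2$ large enough, repetition makes the label error probability at most $(\zeta/2)^4$. The decoder finds a path of length $b$ whose labels are nearest in Hamming distance to those received. It outputs $\hat I_b$, equal to $I_0$ plus the sum of that path's bits.

If the decoded path first goes wrong at step $b-l+1$, then at least $l/4$ of the last $l$ labels were received wrongly. This has probability at most $2^l(\zeta/2)^l=\zeta^l$. Since $|\hat I_b-I_b|\le l$,
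$$\mathbb P\big(|\hat I_b-I_b|\ge k\mid N,U\big)\le2\zeta^k\qquad(k\ge1).$$
As $I_b$ has law $q_{bd}$, it follows that
$$\mathbb P(I_b=\hat I_b=v)\ge(1-2\zeta)q_{bd}(v),\qquad\mathbb P(\hat I_b=v)\le q_{bd}(v)\Big(1+4\sum_{k\ge1}(e^\delta\zeta)^k\Big).$$
These imply (7).

**The learner.** Apply Lemma 2 and put $\hat L_t=d(J_t-U)$. For each real $y$, the fractional part of $y+U$ is uniform on $[0,1)$. After averaging over $U$, the variable $\hat L_t$ therefore has the law of $L_{t'}+\Xi$. Here $\Xi=N-dU'$, with $U'$ uniform on $[0,1)$ and independent of $N$. The law of $\Xi$ depends on neither the time nor the losses.

The learner plays $p_{t+1}(j)\propto\exp(-\lambda\hat L_{tj})$, where $\lambda=\sqrt{8\log m/n}$. The links are independent and have the same $t'$. Hence $\mathsf E[p_{t+1}]=v_{t'}$, where
$$v_t(j)=\mathsf E\left[\frac{e^{-\lambda(L_{tj}+\Xi_j)}}{\sum_ie^{-\lambda(L_{ti}+\Xi_i)}}\right]$$
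and $\Xi_1,\dots,\Xi_m$ are independent copies of $\Xi$.

For fixed $\Xi_1,\dots,\Xi_m$, the expression in brackets is exponential weights with a prior whose entries are at least $m^{-1}\exp(-2\lambda\max_i|\Xi_i|)$. So playing $v_{t-1}$ in round $t$ has regret at most
$$\sqrt{(n/2)\log m}+2\,\mathsf E\max_i|\Xi_i|\le\sqrt{(n/2)\log m}+2d+\frac{2(1+\log m)}{\alpha}.$$
The last two terms are $O(\varepsilon^{-1}T(2)\log m)$. Finally, $v_t$ moves by at most $\lambda$ in total variation per round, so (10) adds at most $w+\varepsilon\sqrt{(n/2)\log m}$. ∎

## E Proof of Theorem 3

Fix any scheme. It suffices to bound its average regret on random losses that are independent of the scheme's randomness. Let $H_t$ consist of that randomness and the channel outputs before round $t$. Draw $J_t$ from $p_t$, and write $\mathrm{kl}$ for binary relative entropy.

### E.1 One hidden expert

Let $J$ be uniform on $[m]$. Suppose that, given $J$ and $H_t$, every other expert's mean loss in round $t$ exceeds that of $J$ by $\Delta$. Suppose also that $I(J;H_t)\le(t-1)B$. By data processing,
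$$\mathrm{kl}\big(\mathbb P(J_t=J)\,\big\|\,1/m\big)\le(t-1)B.$$
We have $\mathrm{kl}(3/4\|1/m)\ge\frac16\log m$. For $m=2$ this is a direct calculation, and for $m\ge3$ it follows from the lower bound $\frac34\log m-0.57$. Thus $\mathbb P(J_t=J)<3/4$ whenever $(t-1)B<\frac16\log m$, and the regret is at least
$$\frac\Delta4\min\Big\{n,\frac{\log m}{6B}\Big\}.\tag{15}$$

First take conditionally independent Bernoulli losses, with mean $1/2-\Delta$ for $J$ and $1/2$ for the others. Even revealing the losses exactly permits $B=4\Delta^2$, because $\mathrm{kl}(1/2-\Delta\|1/2)\le4\Delta^2$. The choice $\Delta=\min\{1/2,\sqrt{\log m/(24n)}\}$ gives, in both architectures, the classical bound
$$\Omega\big(\min\{n,\sqrt{n\log m}\}\big).\tag{16}$$

Next take $\ell_{tj}=\mathbb 1\{j\ne J\}$, so that $\Delta=1$. On a single link we may take $B=C$.

For separate links, condition on the scheme's randomness and compare with the output law under all-one losses. Given $J$, only link $J$ differs from this reference law, and it contributes relative entropy at most $(t-1)D_W$. So we may take $B=D_W$. Together, (15) and (16) prove the bound for separate links.

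They also prove the single-link bound in two cases. If $m<256$, use (15) with $B=C$. If $16C>\log m$, then $\log^2m/C<16\log m$, and (16) suffices.

### E.2 A repeatedly halved set

Now assume $m\ge256$ and $16C\le\log m$. Use $K=\lfloor\frac14\log_2m\rfloor$ phases, each of length $d=\lfloor\log m/(16C)\rfloor\ge1$. If $n<Kd$, extend the scheme arbitrarily and count only the first $n$ rounds.

Let $V_1\in\{0,1\}^m$ have independent coordinates of mean $m^{-1/2}$. For $k\ge2$, draw an independent uniform subset $F_k\subseteq[m]$ and put
$$V_{kj}=V_{k-1,j}\,\mathbb 1\{j\in F_k\}.$$
During phase $k$ the losses are $\ell_{tj}=1-V_{kj}$. After the last phase they are zero.

Let $\iota_k=I(V_k;H_{kd+1})$ and $\iota_0=0$. We claim that
$$\iota_k\le\tfrac12\iota_{k-1}+dC.\tag{17}$$
Each channel use adds at most $C$ to the mutual information with $V_k$. It is thus enough to show $I(V_k;H)\le\iota_{k-1}/2$ for $H=H_{(k-1)d+1}$. For $k=1$, both sides vanish.

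For $k\ge2$, write $V=V_{k-1}$, with independent coordinates $V^1,\dots,V^m$. For any fixed $F\subseteq[m]$, the chain rule gives
$$I(V^F;H)=\sum_{j\in F}I\big(V^j;H,V^{F\cap[j-1]}\big)\le\sum_{j\in F}I\big(V^j;H,V^{[j-1]}\big).$$
Summed over all $j\in[m]$, the terms on the right equal $I(V;H)=\iota_{k-1}$. The set $F_k$ is independent of $(V,H)$ and contains each $j$ with probability $1/2$. Also $V_k$ is a function of $(F_k,V^{F_k})$. Averaging over $F_k$ proves (17).

It follows that $\iota_k\le2dC\le\frac18\log m$ for every $k$. Let $t$ be a round of phase $k$, and put $P=\mathbb P(V_{k,J_t}=1)$. If $J_t$ were independent of $V_k$, this probability would be at most $m^{-1/2}$. Data processing therefore gives
$$\tfrac12P\log m-\log2\le I(V_k;J_t)\le\iota_k\le\tfrac18\log m.$$
Since $m\ge256$, we get $P\le1/2$. The learner's expected loss is thus at least $\frac12\min\{n,Kd\}$.

Each coordinate of $V_K$ equals $1$ with probability at least $m^{-3/4}$. So some expert has zero total loss, except with probability at most $\exp(-m^{1/4})\le e^{-4}$. The expected regret is at least
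$$\big(\tfrac12-e^{-4}\big)\min\{n,Kd\}=\Omega\Big(\min\Big\{n,\frac{\log^2m}{C}\Big\}\Big).$$
Combining this with (16) proves the single-link bound. ∎
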